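# The Price of Unknown Heteroskedastic Noise in Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial of degree $n$ on $[-1,1]$ can be recovered from $N$ noisy samples with uniform error of order $\bar\sigma\sqrt{n\log n/N}$, where $\bar\sigma$ is the root mean square of the noise level $\sigma(x)$, provided that $\sigma(x)$ is known. In this paper we determine the error when $\sigma(x)$ is unknown, for every budget $N\ge(1+\delta)n$. With $h=\sqrt{2\log n\,\log(N/(N-n))}$, the minimax error over all sequential algorithms is $\bar\sigma h\exp(h+O(1+h^{3/4}))$, against order $\bar\sigma h$ for known noise. The upper bound is attained in $O(N\log N)$ operations by a method called ScreenChebtrunc, for any symmetric unimodal noise of finite variance. The lower bound holds for Gaussian noise. Along the way we prove a Student-type inequality with log-normal tails, which bounds the error of a truncated Chebyshev interpolant by its own residuals, whatever the variances are.

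## 1 Introduction

A function on $[-1,1]$ that is well approximated at degree $n$ can be recovered from $n+1$ exact samples by Chebyshev interpolation [3]. We consider noisy samples

$$y=f(x)+\epsilon_x,$$

where the variance $\sigma(x)^2$ of $\epsilon_x$ depends on $x$ in an unknown way. We may take $N$ samples, choosing each point after seeing the earlier values, and we want a polynomial $p$ with small uniform error $\|f-p\|_\infty$.

The algorithm NoisyChebtrunc of Matsuda and Nakatsukasa [2] samples once at each Chebyshev point and truncates the interpolant. Its error bound involves the largest value of $\sigma$. Nakatsukasa and Zhang [1] showed that sampling in proportion to $\sigma(x)^2$ replaces this maximum by the root mean square $\bar\sigma$. Their algorithm HeteroChebtrunc learns the variances by pre-sampling, and nearly matches the known-variance allocation once $N$ is large enough. This leaves open how large $N$ must be, and what the best algorithm can do on a smaller budget.

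In this paper we answer both questions. Put

$$\gamma=\log\frac{N}{N-n},\qquad h=\sqrt{2\gamma\log n}. \tag{1}$$

If $\sigma$ is known, the best possible error is of order $\bar\sigma h$. We show that if $\sigma$ is unknown, it is larger by the factor $\exp(h+O(1+h^{3/4}))$. This has the following consequences.

1. Ignorance of $\sigma$ costs only a bounded factor if and only if $N$ is at least of order $n\log n$.
2. For $N=o(n\log n)$ the optimal error is $\bar\sigma e^{(1+o(1))h}$, with a sharp constant in the exponent. For example, with $N=2n$ it is $\bar\sigma\exp\big((1+o(1))\sqrt{2\log2\,\log n}\big)$.
3. For $N$ proportional to $n$, HeteroChebtrunc can lose a power of $n$, whereas the optimal loss is smaller than every power of $n$.

### 1.1 Motivation

The first idea is that repeated samples are a poor way to detect noise. Suppose that a node has noise level $e^b$ while most nodes have level 1. Then $m$ samples at that node agree to within 1 with probability about $e^{-(m-1)b}$. Among many such nodes, some will look quiet.

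Samples at distinct points are harder to deceive, because the noise must then imitate a polynomial of degree $n$. Such a polynomial needs about $b$ cells of the degree $n$ Chebyshev grid to rise from height 1 to height $e^b$. The number of samples that must conspire therefore grows with $b$, and the probability turns out to be about $\exp(-b^2/2\gamma)$. There are roughly $n$ places where this can happen, which gives the critical height $b=h$.

The second idea is *screening*. The algorithm ScreenChebtrunc proceeds as follows.

1. Spend most of the budget on a fine Chebyshev grid, and truncate the interpolant.
2. Use the residuals to find the places where the result cannot be trusted.
3. Apply pre-sampling and weighted sampling at those places only.

Table 1 compares the algorithms on a linear budget.

**Table 1.** Order of the worst-case error divided by $\bar\sigma$, for Gaussian noise, given degree $n$, and fixed $N/n>1$.

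| | Knowledge of $\sigma(x)$? | Error |
|---|---|---|
| Weighted sampling | Required | $\sqrt{\log n}$ |
| NoisyChebtrunc | Not required | at least $n^{1/2}$ |
| HeteroChebtrunc, $m$ pre-samples per node | Not required | at least $n^{1/(m+1)}$ |
| ScreenChebtrunc | Not required | at most $e^{(1+o(1))h}$ |
| Any algorithm | Not available | at least $e^{(1-o(1))h}$ |

We now state the model and the result precisely.

**Definition 1.** The noise is *admissible* if each evaluation has fresh independent noise, and $\epsilon_x$ is symmetric and unimodal with variance $\sigma(x)^2<\infty$. By Khintchine's representation [20], symmetric and unimodal means distributed as $aU$, where $U$ is uniform on $[-1,1]$ and $a\ge0$ is independent of $U$. The *mean noise level* $\bar\sigma$ is given by

$$\bar\sigma^2=\frac1n\sum_{i=1}^n\ \sup_{\pi(i-1)/n\le\theta\le\pi i/n}\sigma(\cos\theta)^2 .$$

An *algorithm* takes at most $N$ samples, possibly sequentially and at random, and returns a function $\hat f$. It knows $n$ and $N$, but not $\sigma$ or $\bar\sigma$. We let $R(n,N)$ be the infimum of the numbers $R$ for which some algorithm satisfies $\mathbb P(\|f-\hat f\|_\infty\le R\bar\sigma)\ge3/4$ for every polynomial $f$ of degree at most $n$ and all admissible noise.

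Gaussian, uniform and Laplace noise are admissible, as is Student noise of finite variance. No smoothness of $\sigma$ is assumed.

**Theorem 1.** *Fix $\delta>0$. For all $n\ge n_0(\delta)$ and all $N\ge(1+\delta)n$,*

$$h\exp\big(h-Ch^{3/4}-C\big)\ \le\ R(n,N)\ \le\ h\exp\big(h+Ch^{1/2}+C\big),$$

*where $C$ depends only on $\delta$. The lower bound remains true if the noise is known to be Gaussian with continuous $\sigma$.*

The upper bound follows from Theorem 6, which also covers non-polynomial $f$. The lower bound follows from Theorem 7.

*Notation.* $\mathcal P_n$ is the space of polynomials of degree at most $n$, and $E_n(f)$ is the uniform distance from $f$ to $\mathcal P_n$. For odd $d$, $\mathcal T(W,d)$ is the $d$-dimensional space of real trigonometric polynomials of period $W$ and degree at most $(d-1)/2$. A function has *bandwidth* $\beta$ if its spectrum lies in $[-\beta,\beta]$, and $\operatorname{sinc}t=(\sin t)/t$.

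Positive constants $c,C$ depend only on $\delta$ and may change from line to line. We always assume $n\ge n_0(\delta)$ and $N\ge(1+\delta)n$, so that $n/N\le\gamma\le Cn/N$ and $h\le C\sqrt{\log n}$.

## 2 Current Methods for Unknown Noise Levels

The closest work is [1], together with [2]. Related problems have been studied in several settings.

1. *Least squares and nonparametric regression.* Optimal sampling for weighted least squares [4] has been combined with variance-dependent allocation in [5], for mean square error. Exact uniform-norm asymptotics for analytic functions in white noise are given in [6]. Efromovich [9] studies sequential design under heteroskedastic noise, asymptotically and for a regular noise level.

2. *Learning variances from repeated samples.* Two-stage sampling goes back to Stein [7]. Sequential allocation among unrelated means is studied in [8]. In that setting no relation between the means is available for detecting noise.

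3. *One sample per variance.* Bakirov and Székely [10] bound the tails of Student's statistic under arbitrary unequal variances. Those tails are polynomial, and Lemma 5 below is a counterpart for trigonometric polynomials. Estimation of a common mean with unknown variances is studied in [11, 12], and linear regression in [13].

4. *Outliers.* Kane, Karmalkar and Price [14] recover a polynomial uniformly from $O(n\log n)$ Chebyshev-distributed samples, when outliers occur at random and the other samples obey a uniform noise bound. In our problem an entire region may be noisy.

To our knowledge, neither the factor $e^{h}$ nor the inequality behind it has appeared before. The classical tools used in the proofs are credited where they occur.

## 3 Chebyshev Truncation and HeteroChebtrunc

We use the de la Vallée Poussin form of truncation. Let $n<n_1\le M$, and let $K_r(\theta)=\sum_{|k|<r}(1-|k|/r)e^{ik\theta}\ge0$ be the Fejér kernel. For a $2M$-periodic sequence $\mathbf y$ define

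$$(\Phi\mathbf y)(t)=\frac1{2M}\sum_{j=0}^{2M-1}y_j\,\frac{n_1K_{n_1}-nK_n}{n_1-n}\Big(\frac{\pi(t-j)}M\Big).$$

This keeps the discrete Fourier coefficients up to degree $n$ and tapers them linearly to zero at degree $n_1$. With $x=\cos(\pi t/M)$, the operator $\Phi$ reproduces $\mathcal P_n$, and it maps even sequences to polynomials in $x$ of degree less than $n_1$. The function $\Phi\mathbf y$ has bandwidth $\pi n_1/M$. Positivity of $K_r$ and Parseval's identity give

$$\|\Phi\mathbf y\|_\infty\le\frac{n_1+n}{n_1-n}\|\mathbf y\|_\infty,\qquad \|\mathbf y-\Phi\mathbf y\|_2\le\|\mathbf y\|_2, \tag{2}$$

where the second norm is over one period of the integers. Counting the nodes in each cell of Definition 1 gives

$$\sum_{j=0}^M\sigma(\cos(\pi j/M))^2\le2M\bar\sigma^2 . \tag{3}$$

**Remark 1.** Suppose that the noise is Gaussian and $\sigma$ is known. Take $M=n_1=\lceil(1+\delta/2)n\rceil$, sample each node once, and share the rest of the budget in proportion to $\sigma^2$, as in [1]. By (3), each average has variance at most $C\bar\sigma^2n/N$. By (2), the uniform error is $O(\bar\sigma h)$ with high probability. The first step of the proof of Theorem 7 shows that this order is optimal.

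When $\sigma$ is unknown, HeteroChebtrunc takes $m\ge2$ pre-samples at each of $\hat N+1$ Chebyshev points and computes their sample variances $S_i^2$. Node $i$ receives at most $m+NS_i^2/\sum_jS_j^2$ samples in total. The averages are then interpolated, and the Chebyshev series is cut off.

**Proposition 2.** *Fix $K$, and let $N\le Kn$ and $\hat N\ge n$, with $n$ large. There is Gaussian noise with $\bar\sigma^2\le5$ for which HeteroChebtrunc, applied to $f=0$ and cut off at degree $n$, has error at least $c_Kn^{1/(m+1)}$ with probability at least $1/2$.*

*Proof.* On node values, the cut-off is a projection $\Pi$ of trace $n+1$ that is orthogonal in a diagonally weighted inner product. Its diagonal entries therefore lie in $[0,1]$, and at least $n/2$ of them are at least $1/(2K)$. Let $s=\varepsilon n^{1/(m+1)}$. Put $\sigma=s$ at $\lceil n/s^2\rceil$ of these nodes and $\sigma=1$ elsewhere. Then $\bar\sigma^2\le5$.

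Note that $m\le K$. A noisy node has $S_i^2\le1$ with probability at least $c_Ks^{1-m}$. For small $\varepsilon=\varepsilon(K)$, with probability at least $0.9$, this happens at some noisy node $i$ and also $\sum_jS_j^2\ge n/2$. That node receives at most $3K$ samples.

Gaussian sample means are independent of sample variances. Given all the $S_j$, the averages are therefore independent centred Gaussians, and the output at node $i$ has standard deviation at least $\Pi_{ii}s/\sqrt{3K}$. ∎

A single such node with $\sigma=\sqrt n$ gives the entry for NoisyChebtrunc in Table 1. There is no conflict with [1], whose theorem concerns sufficiently large $N$.

## 4 Residuals and an A Posteriori Error Bound

In this section we show that the residuals of a truncated interpolant bound its error everywhere at once.

### 4.1 Measuring the Residuals

Given $M\ge(1+\delta/2)n$ and a large parameter $\lambda$, set

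$$\eta=\lambda^{-1/2},\qquad n_1=\lceil(1+\eta)n\rceil,\qquad W=2\lceil\lambda^{3/2}M/n\rceil+1,$$

and assume $W\le M$. Distances below are measured modulo $2M$.

> **Algorithm 1** Truncation with an error indicator.
>
> **Input:** an oracle for $f$, and $n$, $M$, $\lambda$.
>
> **Output:** an approximation $g(t)$ to $f(\cos(\pi t/M))$, and an indicator $\omega(t)$.
>
> 1. For $0\le j\le M$, let $y_j$ be a sample at $\cos(\pi j/M)$. Put $y_{-j}=y_j$, except that a second sample is taken for $y_{-j}$ when $0<\operatorname{dist}(j,-j)<W$. Extend with period $2M$.
> 2. Compute $g=\Phi\mathbf y$ and the residuals $r_j=y_j-g(j)$.
> 3. Define $\displaystyle\omega(t)^2=\frac1W\sum_{j=0}^{2M-1}\frac{r_j^2}{(1+\operatorname{dist}(t,j)/W)^2}$.

This takes at most $M+W$ samples. The extra samples near the endpoints ensure that any $W$ consecutive entries of $\mathbf y$ are independent. The triangle inequality gives

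$$\omega(t)\le(1+|t-t'|/W)\,\omega(t'). \tag{4}$$

**Theorem 3.** *Let $\lambda\ge\lambda_0(\delta)$ and $\gamma_M=\log\frac M{M-n}$. For any admissible noise, with probability at least*

$$1-2M\exp\Big(-\frac{\lambda^2}{2\gamma_M}\big(1-C\lambda^{-1/2}\big)\Big)$$

*we have, for all $t$,*

$$|g(t)-f(\cos(\pi t/M))|\le e^\lambda\big(\omega(t)+C\sqrt\lambda\,E_n(f)\big).$$

The variances do not appear in the statement, and the proof does not use their finiteness.

### 4.2 A Student-Type Inequality

We begin with a deterministic inequality. For a weight $w$ on the unit circle, let $D_k(w)$ be the Gram determinant of $1,z,\dots,z^{k-1}$ in $L^2(w\,d\theta/2\pi)$. We use two published formulas. The first is Heine's formula [16],

$$r!\,D_r(w)=\int\prod_{i<j}|z_i-z_j|^2\prod_{j=1}^r w(z_j)\frac{d\theta_j}{2\pi}. \tag{5}$$

The second gives the moments of the characteristic polynomial of a random unitary matrix [15]:

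$$D_r(|1-z|^{2m})=\prod_{j=0}^{r-1}\frac{j!\,(j+2m)!}{((j+m)!)^2}. \tag{6}$$

**Lemma 4.** *Let $w\ge1$ be a trigonometric polynomial of degree at most $l$. For integers $1\le m<k$,*

$$\|w\|_\infty^m\le2^{k+l}\Big(\frac{k+l-m}{k-m}\Big)^{m^2}D_k(w).$$

*Proof.* Rotate so that $w$ is largest at $z=1$. By the Fejér–Riesz theorem, $w=|P|^2$ for a polynomial $P$ of degree at most $l$. Put $r=k-m$, and for points $z_1,\dots,z_r$ on the circle let

$$Q(z)=(z-1)^m\prod_{j=1}^r(z-z_j).$$

Consider the Sylvester matrix whose rows are the coefficients of $P,\dots,z^{k-1}P$ and $Q,\dots,z^{l-1}Q$. Up to sign, its determinant is the product of the values of $P$ at the zeros of $Q$. Fischer's inequality for the Gram matrix of the rows gives

$$w(1)^m\le w(1)^m\prod_{j=1}^r w(z_j)\le D_k(w)\,D_l(|Q|^2).$$

Let $v=|1-z|^{2m}$, and draw $z_1,\dots,z_r$ with density proportional to the integrand in (5) for $v$. Splitting the $r+l$ variables in Heine's formula for $D_{r+l}(v)$ into groups of sizes $r$ and $l$ shows that

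$$\mathbb E\,D_l(|Q|^2)=\binom{r+l}{l}\frac{D_{r+l}(v)}{D_r(v)}.$$

The $j$th factor in (6) equals $\prod_{i=1}^m\big(1+\frac m{j+i}\big)$, which is at most $\exp(m^2/(j+1))$. The last ratio is therefore at most $((r+l)/r)^{m^2}$, and the lemma follows. ∎

The next lemma says that independent noise rarely looks like a trigonometric polynomial. We write $\mathbf p$ for the values of $p$ at $W$ fixed consecutive integers.

**Lemma 5.** *Let $\zeta_1,\dots,\zeta_W$ be independent, symmetric and unimodal. Let $d$ be odd, let $1\le m<W-d$ be an integer, and let $s\ge2\sqrt d$. The probability that some nonzero $p\in\mathcal T(W,d)$ satisfies*

$$\|\boldsymbol\zeta-\mathbf p\|_2\le\sqrt W\,\|p\|_\infty/s \tag{7}$$

*is at most $C_0^W(1+\log s)\,s^{-m}B$, where $C_0$ is an absolute constant and*

$$B=\Big(\frac{W-m}{W-d-m}\Big)^{m^2/2}.$$

*Proof.* Write $\zeta_i=a_iU_i$ and condition on the $a_i$. The uniform density on $[-1,1]$ is at most three times the standard normal density. At the cost of a factor $3^W$, we may therefore assume $\zeta_i=a_i\xi_i$ with independent standard normal $\xi_i$.

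*A fixed scale.* Consider the event $\mathcal A$ that some $p\in\mathcal T(W,d)$ has $\|p\|_\infty\ge s/2$ and $\|\mathbf r\|_2^2\le W$, where $\mathbf r=\boldsymbol\zeta-\mathbf p$.

Put $k=W-d$. Let $H$ be a $k\times W$ matrix whose rows form an orthonormal basis for the orthogonal complement of the sampled space $\mathcal T(W,d)$. Over $\mathbb C$, this complement is spanned by $k$ consecutive Fourier modes. The weight $w=1+p^2$ has degree at most $d-1$, and the $W$-point trapezoidal rule is exact in degrees below $W$. Hence

$$D_k(w)=\det\big(H\operatorname{diag}(1+p_i^2)H^T\big).$$

By Cauchy–Schwarz, $1+p_i^2\le(1+a_i^2)(1+\xi_i^2+r_i^2)$. Let $\Delta=\det(I+H\operatorname{diag}(a_i^2)H^T)$. The Cauchy–Binet formula and $1+x\le2e^{x/2}$ give

$$D_k(w)\le\Delta\prod_i(1+\xi_i^2+r_i^2)\le2^W\Delta\exp\big(\tfrac12\|\boldsymbol\xi\|_2^2+\tfrac12W\big).$$

Also $\|H\boldsymbol\zeta\|_2^2=\|H\mathbf r\|_2^2\le W$. By Lemma 4, on $\mathcal A$ we have

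$$(s/2)^m\le2^We^{W/2}B\,\Delta^{1/2}\exp\big(\tfrac14\|\boldsymbol\xi\|_2^2-\tfrac14\|H\boldsymbol\zeta\|_2^2\big).$$

The last exponential has expectation exactly $2^{W/2}\Delta^{-1/2}$, by a Gaussian integral. The unknown scales therefore cancel, and Markov's inequality gives

$$\mathbb P(\mathcal A)\le5^W(s/2)^{-m}B\qquad\text{for all }a_1,\dots,a_W. \tag{8}$$

*All scales.* We have $\sqrt{W/d}\,\|p\|_\infty\le\|\mathbf p\|_2\le\sqrt W\|p\|_\infty$. Thus (7) implies

$$\tfrac12\|p\|_\infty\le\|\boldsymbol\zeta\|_2\le2\sqrt W\|p\|_\infty .$$

In particular, (7) is impossible if all $a_i=0$. Otherwise normalise $\max_ia_i=1$. Outside an event of probability at most $2s^{-m}$, we have $s^{-m}\le\|\boldsymbol\zeta\|_2\le\sqrt Ws^m$. Then $\|p\|_\infty$ lies in one of $O(m\log s+\log W)$ fixed dyadic intervals. Rescale each of them to $[s/2,s]$, apply (8), and use $m<W$. ∎

*Proof (of Theorem 3).* First let $f=0$, and suppose that $|g|>e^\lambda\omega$ somewhere. Let $t_0$ maximise $|g|/\omega$, or maximise $|g|$ if $\omega\equiv0$, and put $G=|g(t_0)|>0$. By (4),

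$$\omega(t_0)\le e^{-\lambda}G,\qquad |g(t)|\le G(1+|t-t_0|/W).$$

The integer nearest to $t_0$ has $2M$ possible values, over which we take a union bound. After a shift of indices we may suppose it is 0.

Let $q=\lceil\lambda\rceil+3$ and $\psi(t)=\operatorname{sinc}(2et/W)^q$. For large $\lambda$, this function has bandwidth $\pi\eta n/M$ and satisfies $\psi(t_0)\ge3/4$. Moreover $|\psi(t)|\le e^{-\lambda}(W/2|t|)^3$ for $|t|\ge W/2$. By Poisson summation,

$$p(t)=\sum_{i\in\mathbb Z}(\psi g)(t+iW)$$

belongs to $\mathcal T(W,d)$ for a fixed odd $d\le(1+4\eta)nW/M$.

On $|t|\le W/2$ we have $|p-\psi g|\le Ce^{-\lambda}G$, so $\|p\|_\infty\ge G/2$. Put $\zeta_j=\psi(j)y_j$ for $|j|<W/2$. Since $y_j=g(j)+r_j$,

$$\|\boldsymbol\zeta-\mathbf p\|_2\le2\sqrt W\omega(t_0)+C\sqrt We^{-\lambda}G\le C\sqrt We^{-\lambda}\|p\|_\infty .$$

This is (7) with $s=ce^\lambda$, and $s\ge2\sqrt d$ because $d\le C\lambda^{3/2}$.

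Take $m=\lfloor\lambda/\gamma_M\rfloor$. Then $1\le m\le\eta W/2$ and $d/(W-m)\le(1+6\eta)n/M<1$. Consequently

$$\log\frac{W-m}{W-d-m}\le(1+C\eta)\gamma_M .$$

Also $\lambda\le W\le C\eta\lambda^2/\gamma_M$. The logarithm of the bound in Lemma 5 is therefore at most

$$-m\lambda+\tfrac12m^2(1+C\eta)\gamma_M+CW\le-\frac{\lambda^2}{2\gamma_M}(1-C\eta).$$

This proves the theorem for $f=0$.

For general $f$, subtract its best approximation in $\mathcal P_n$, which $\Phi$ reproduces. By (2), the remainder changes the error and each residual by at most $C\sqrt\lambda E_n(f)$. By Minkowski's inequality, it changes $\omega$ by at most a constant multiple of this. ∎

## 5 Unknown Noise Level and ScreenChebtrunc

We now use $\omega$ to decide where repeated sampling is worth its cost. Let $A=A(\delta)$ be a sufficiently large constant, and set

$$\lambda=h+A(1+\sqrt h),\qquad \eta=\lambda^{-1/2},\qquad M=\lfloor(1-3\eta)N\rfloor,\qquad m_0=\lceil16\log n\rceil.$$

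The output is built on the coarse nodes $x_i=\cos(\pi i/2n)$, $0\le i\le2n$, which correspond to $t_i=iM/2n$.

> **Algorithm 2** ScreenChebtrunc.
>
> **Input:** an oracle for $f$, the degree $n$, and the budget $N$.
>
> **Output:** a polynomial $p$ of degree less than $2n$.
>
> 1. Run Algorithm 1 to obtain $g$ and $\omega$.
> 2. Flag the $L=\min\{2n+1,\lfloor\eta N/6m_0\rfloor\}$ coarse nodes with the largest scores $\omega(\lfloor t_i\rfloor)$. At every other node put $v_i=g(t_i)$.
> 3. At each flagged node take $m_0$ pairs of samples. Let $S_i$ be the median of the absolute differences within pairs.
> 4. At each flagged node take $k_i=4m_0+\lfloor\eta NS_i^2/\sum_jS_j^2\rfloor$ new samples, with $0/0=0$. Let $v_i$ be their median.
> 5. Apply $\Phi$, with $M=n_1=2n$, to the even extension of $(v_i)$, and return the result.

Steps 3 and 4 are the pre-sampling and weighted sampling of [1], with medians in place of moments to allow heavy tails. The number of samples is at most $M+W+2\eta N\le N$. Step 1 requires two FFT convolutions, and medians take linear time, so the algorithm runs in $O(N\log N)$ operations.

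**Theorem 6.** *Let $f$ be continuous, let the noise be admissible, and let $\tau\ge1$. With probability at least $1-\tau^{-2}-e^{-\lambda}-12/n$, ScreenChebtrunc satisfies*

$$\|f-p\|_\infty\le\exp\big(h+C\sqrt h+C\big)\,\big(\tau h\bar\sigma+E_n(f)\big).$$

*Proof.* We bound the error at the coarse nodes and then apply (2).

*The screening succeeds.* For large $A$, Theorem 3 applies and $\gamma_M\le(1+C\eta)\gamma$. Its exponent is therefore at least $\lambda^2(1-C\eta)/2\gamma$, with $C$ independent of $A$. We choose $A$ so large that $\lambda-(C+1)\sqrt\lambda\ge h$, which gives $\lambda^2(1-C\eta)\ge h^2+\lambda^{3/2}$. Since $h^2/2\gamma=\log n$, the conclusion of Theorem 3 fails with probability at most

$$2\frac Nn\exp\Big(-c\lambda^{3/2}\frac Nn\Big)\le e^{-\lambda}.$$

*Unflagged nodes.* By (2), (3) and Markov's inequality, $\|\mathbf r\|_2\le2\sqrt M(\tau\bar\sigma+E_n(f))$ with probability at least $1-\tau^{-2}$. The points $t_i$ have spacing $M/2n\le W$, so summing the weights in the definition of $\omega$ gives

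$$\sum_i\omega(t_i)^2\le C\frac nM\|\mathbf r\|_2^2\le Cn(\tau\bar\sigma+E_n(f))^2 .$$

By (4), each score is within a factor 2 of $\omega(t_i)$. If node $i$ is unflagged, at least $L+1\ge\eta N/6m_0$ scores are as large as its own. Hence

$$\omega(t_i)\le Ch\eta^{-1/2}(\tau\bar\sigma+E_n(f)),$$

and Theorem 3 gives

$$|v_i-f(x_i)|\le C\lambda^{5/4}e^\lambda(\tau h\bar\sigma+E_n(f)). \tag{9}$$

*Flagged nodes.* Condition on Step 1. Let $\epsilon,\epsilon'$ be independent copies of the noise at $x_i$, and choose $Q_i\ge0$ with

$$\mathbb P(|\epsilon|<Q_i)\le\tfrac14\le\mathbb P(|\epsilon|\le Q_i).$$

Symmetry and unimodality give $\mathbb P(|\epsilon-\epsilon'|<Q_i)\le1/4$. Chebyshev's inequality gives $\mathbb P(|\epsilon-\epsilon'|>3\sigma(x_i))\le1/4$. By Hoeffding's inequality, $Q_i\le S_i\le3\sigma(x_i)$ except with probability $2e^{-m_0/8}\le2n^{-2}$.

The distribution function of $|\epsilon|$ is concave on $[0,\infty)$, so $\mathbb P(\epsilon>uQ_i)\le\frac12-\frac u8$ for $0\le u\le1$. Take $u=8\sqrt{\log n/k_i}\le1$. Hoeffding's inequality shows that $|v_i-f(x_i)|\le uQ_i$ except with probability $2n^{-2}$.

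All these events hold together with probability at least $1-12/n$. By (3), we then have

$$|v_i-f(x_i)|\le8\Big(\frac{\log n}{\eta N}\sum_jS_j^2\Big)^{1/2}\le Ch\eta^{-1/2}\bar\sigma .$$

Thus (9) holds at every node. Finally, (2) gives $\|f-p\|_\infty\le4E_n(f)+3\max_i|v_i-f(x_i)|$. ∎

Taking $f\in\mathcal P_n$ and $\tau=4$ proves the upper bound in Theorem 1.

## 6 Hidden Noise and the Lower Bound

In this section we show that no choice of sample points, sequential or otherwise, improves the exponent.

**Theorem 7.** *For every algorithm there are $f\in\mathcal P_n$ and Gaussian noise, with $\sigma$ continuous and $1\le\bar\sigma\le2$, such that with probability at least $1/2$*

$$\|f-\hat f\|_\infty\ge h\exp\big(h-Ch^{3/4}-C\big).$$

We hide bursts of noise of the form $\sigma=e^u$ at random positions. Lemma 8 bounds how well arbitrary sample points can detect a burst, and Lemma 9 chooses its shape.

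### 6.1 Averaging over the Position of a Burst

Let $d\ge3$ be odd, and work on the circle $\mathbb R/d\mathbb Z$. For a measure $\mu$, let $G(\mu)$ be the Gram determinant in $L^2(\mu)$ of a fixed basis of $\mathcal T(d,d)$. Write $u_\phi=u(\cdot-\phi)$ and $\hat u_l=\frac1d\int_0^du(t)e^{-2\pi ilt/d}dt$.

For uniform measure, expressions like the one below arise in Szegő's strong limit theorem [16]. We need an upper bound that holds for arbitrary sample points.

**Lemma 8.** *Let $\mu$ consist of at most $m$ positive point masses, with $G(\mu)>0$. Let $u$ be real and continuous, with $|\hat u_l|\le d|l|^{-3/2}$ for $l\ne0$. Then*

$$\frac1d\int_0^d\log\frac{G(e^{-2u_\phi}\mu)}{G(\mu)}\,d\phi\le-2\int_0^du+2\sum_l|l||\hat u_l|^2+Cd\log m .$$

*Proof.* Note that $m\ge d$. By Cauchy–Binet and the Vandermonde formula, $G(\mu)=c_d\sum_Se^{F(S)}$, where $S$ runs over sets of $d$ atoms and

$$F(S)=\sum_{x\in S}\log\mu(\{x\})-\mathcal E(S),\qquad \mathcal E(S)=-\sum_{x\ne x'\in S}\log\Big|\sin\frac{\pi(x-x')}d\Big| .$$

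The last sum is over ordered pairs. Let $\phi$ be uniform, and let $S=S(\phi)$ maximise $F(S)-2\sum_{x\in S}u_\phi(x)$. Then

$$\log G(e^{-2u_\phi}\mu)\le\log c_d+d\log m+F(S)-2\sum_{x\in S}u_\phi(x). \tag{10}$$

We compare $S$ with a more evenly spread random set $S'$, obtained by systematic sampling [17]. Lay out the atoms in cyclic order as arcs of lengths $\mathbb P(x\in S)$ on a circle of length $d$, and select those hit by a uniform random shift of $\mathbb Z$. Then $S'$ has $d$ elements and the same inclusion probabilities as $S$. The gain in energy below is a quantitative form of the principle that evenly spread configurations minimise convex energies; compare [18].

Let $Z$ and $Z'$ count the points of $S$ and $S'$ in the arc $[t,t+a)$. They have the same mean, and $Z'$ takes only the two integer values nearest to that mean. Therefore

$$\operatorname{Var}Z'\le\min\{\operatorname{Var}Z,\ \mathbb EZ\}.$$

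Let $\kappa(a)=(\pi/d)^2/\sin^2(\pi a/d)$, which is at most $3/a^2$ on $(0,d/2]$. Taylor's formula at $d/2$ gives

$$-\log\sin(\pi x/d)=\int_0^{d/2}(a-x)_+\,\kappa(a)\,da,\qquad 0<x\le d/2 .$$

It follows that $\mathcal E(S)=\int_0^{d/2}\int_0^dZ(Z-1)\,dt\,\kappa(a)\,da$, and likewise for $S'$. Subtract the two expressions and discard the nonnegative contribution of $a<d^{-2}$. Since $\int_0^d\mathbb EZ\,dt=ad$, we obtain

$$\mathbb EF(S')-\mathbb EF(S)\ge\int_{d^{-2}}^{d/2}\int_0^d\operatorname{Var}Z\,dt\,\kappa(a)\,da-9d\log d. \tag{11}$$

Let $\nu$ be the counting measure of $S$ minus its expectation, and put $\hat\nu_l=\int e^{-2\pi ilt/d}d\nu$. Then $\hat\nu_0=0$ and $|\hat\nu_l|\le2d$. The Fourier coefficients of the tent $(a-|x|)_+$ lie in $[0,a^2/d]$, and those of $-\log|\sin(\pi x/d)|$ equal $1/(2|l|)$ for $l\ne0$. So the integral in (11) equals $\mathbb E\sum_{l\ne0}c_l|\hat\nu_l|^2$, where

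$$c_l\ge\max\Big\{0,\ \frac1{2|l|}-3d^{-3}\Big\}.$$

For $0<|l|\le d^2$, use $2|\hat u_l||\hat\nu_l|\le2|l||\hat u_l|^2+|\hat\nu_l|^2/(2|l|)$. For $|l|>d^2$, use the decay of $\hat u_l$. This gives

$$2\Big|\int u_\phi\,d\nu\Big|\le2\sum_l|l||\hat u_l|^2+\sum_{l\ne0}c_l|\hat\nu_l|^2+Cd. \tag{12}$$

The expected counting measure has mass $d$, so $\mathbb E\sum_{x\in S}u_\phi(x)=\int_0^du+\mathbb E\int u_\phi\,d\nu$. Take expectations in (10), apply (11) and (12), and use $\log c_d+F(S')\le\log G(\mu)$. ∎

### 6.2 The Shape of a Burst

The burst is a sum of semicircles. The polynomial hidden under it is built from limiting Dolph–Chebyshev windows [19]. For $a,b>0$ and an integer $J\ge1$, put

$$a_j=a+\frac{j-1/2}J,\qquad \gamma_*=\frac1J\sum_{j=1}^J\frac1{a_j},\qquad w_j=\frac b{\pi\gamma_*a_j},$$

$$u(t)=\frac\pi J\sum_{j=1}^J\sqrt{(w_j^2-t^2)_+}. \tag{13}$$

Then $0\le u\le u(0)=b$. Suppose $w_1<d/2$, and regard $u$ as a function on $\mathbb R/d\mathbb Z$.

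**Lemma 9.** *We have $|\hat u_l|\le d|l|^{-3/2}$ for $l\ne0$, and*

$$a\int_0^d u+\sum_l|l||\hat u_l|^2\le\frac{b^2}{2\gamma_*}.$$

*If $2/d\le\eta<1$, there is $p\in\mathcal T(d,d)$ with $|p|\le2e^u$ and $p(0)\ge2^{-J}e^{(1-\eta)b}-1$.*

*Proof.* The semicircle $s_w(t)=\sqrt{(w^2-t^2)_+}$ has Fourier transform $\pi w\mathrm J_1(w\xi)/\xi$. The Bessel bound $|\mathrm J_1(x)|\le|x|^{-1/2}$ gives the decay of $\hat u_l$.

Let $|D|$ denote the Fourier multiplier $|\xi|$. Differentiating the harmonic extension $\operatorname{Re}(\sqrt{w^2-z^2}+iz)$ shows that $|D|s_w$ equals 1 on $(-w,w)$ and $1-|t|/\sqrt{t^2-w^2}$ outside. This function is integrable and is negative outside $(-w,w)$, so its periodisation is at most 1. On the circle, by symmetry,

$$\int s_w|D|s_{w'}\le\frac\pi2\min(w,w')^2 .$$

Since $w_1>\dots>w_J$, we get

$$\sum_l|l||\hat u_l|^2=\frac1{2\pi}\int u|D|u\le\frac{\pi^2}{2J}\sum_j\frac{j-1/2}Jw_j^2 .$$

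Adding $a\int u=\frac{\pi^2}{2J}\sum_jaw_j^2$ gives the bound $\frac{\pi^2}{2J}\sum_ja_jw_j^2=b^2/2\gamma_*$.

For the last claim, consider

$$\operatorname{sinc}^2\Big(\frac{\pi\eta t}2\Big)\prod_{j=1}^J\cos\Big(\frac{\pi(1-\eta)}J\sqrt{t^2-w_j^2}\Big).$$

This entire function is integrable and has bandwidth $\pi$, by the Paley–Wiener theorem. Its modulus is at most the exponential of (13), and its value at 0 is at least $2^{-J}e^{(1-\eta)b}$. Let $p$ be its periodisation. On $|t|\le d/2$, the other translates contribute at most $4/(\eta d)^2\le1$. ∎

### 6.3 Proof of the Lower Bound

We draw $f$ and $\sigma$ at random. For any sequential algorithm, the posterior is proportional to the prior times the product of the likelihoods of the samples, because the factors describing the choice of points cancel.

*Proof (of Theorem 7).* **Step 1: bounded $h$.** Take $\sigma\equiv1$. Let the values of $f$ at the $n+1$ zeros of $T_{n+1}$ be independent centred Gaussians of variance $(n+1)/N$. The Lagrange polynomials for these nodes satisfy

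$$\sum_i\ell_i(x)^2=\frac{1+2\sum_{k=1}^nT_k(x)^2}{n+1}\le2 .$$

The posterior precision matrix therefore has trace at most $3N$. At least half of the node values have conditional variance at least $v=(n+1)/6N$, given all the others.

Revealing these values one at a time shows that they are all estimated within $\sqrt{v\log n}$ with probability at most $\mathbb P(|\xi|\le\sqrt{\log n})^{n/2}$, where $\xi$ is standard normal. This tends to zero, and $\sqrt{v\log n}\ge ch$. The theorem follows for $h\le h_0$, for any fixed $h_0$.

From now on let $h\ge h_0(\delta)$ be large. Put $\rho=N/n$ and $\eta=h^{-1/4}$, and choose an odd $d\in[h^{3/2},2h^{3/2}]$. Since $\log n\ge c\rho h^2$,

$$h+\rho+d\log(\rho d)\le C\eta\log n. \tag{14}$$

**Step 2: a window function.** Let $k_1=2\lceil3h\rceil$, $k_2=2\lceil\log^2n\rceil$, $\ell=2ek_1/\eta$ and $\Lambda=\log^3n$. Note that $\ell\le C\eta d$. Let $\chi$ be the probability density proportional to

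$$\operatorname{sinc}(\eta t/2k_1)^{k_1}\operatorname{sinc}(\eta t/2k_2)^{k_2}.$$

This product exceeds $1/2$ on $|t|\le1/\eta$, so the normalising factor is at most $\eta$. Put

$$\psi=e^{3h}\,\chi*\mathbf 1_{[-d/2+\ell,\,d/2-\ell]}.$$

Then $\psi$ has bandwidth $\eta$ and $0<\psi\le e^{3h}$. Applying $|\operatorname{sinc}x|\le1/|x|$ to one factor at a time gives

$$\begin{aligned}\psi(t)&\ge\tfrac12e^{3h}&&\text{for }|t|\le d/2-2\ell,\\ \psi(t)&\le e^{-h}d/|t|&&\text{for }|t|\ge d/2,\\ \psi(t)&\le n^{-10}t^{-2}&&\text{for }|t|\ge\Lambda.\end{aligned} \tag{15}$$

We call the first range the *plateau*.

**Step 3: the prior.** Write $x=\cos(\pi t/T)$ with $T=(1-\eta)n$. The *windows* are the intervals $[jd-d/2,jd+d/2)$ for which $[jd-\Lambda,jd+\Lambda]\subset(0,T)$. There are at least $(1-2\eta)n/d$ of them.

For each window draw an independent $q_j\in\mathcal T(d,d)$ with density proportional to $e^{-\mathsf P(q)/2}$, where

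$$\mathsf P(q)=\rho\sum_{v\in\mathbb Z,\ |v|<d/2}q(v)^2\ \ge\ \rho\|q\|_\infty^2 .$$

Let $Y(t)=\sum_j(\psi q_j)(t-jd)$, and define

$$f(\cos(\pi t/T))=\sum_{i\in\mathbb Z}\big(Y(t+2iT)+Y(-t+2iT)\big).$$

Since $Y$ has bandwidth $\pi+\eta$, Poisson summation shows that $f\in\mathcal P_n$.

Take $u$ from (13) with

$$J=\lceil1/\eta\rceil,\qquad a=(1+C_1\eta)\rho-1,\qquad b=(1-C_2\eta)h.$$

The constants $C_1$ and then $C_2$ are fixed in Step 6, and $h_0$ is chosen last. Comparison with an integral gives

$$\gamma_*\ge\log\Big(1+\frac1{a+1/(2J)}\Big)\ge(1-C\eta)\gamma .$$

In particular $w_1\le Ch\le\ell$.

Independently for each window, place a burst with probability $e^{-3h}$. In that case choose $\phi$ uniformly in $I=[-d/2+3\ell,d/2-3\ell]$, and put $\sigma=\exp u(t-jd-\phi)$ in the window. Everywhere else put $\sigma=1$. Each burst lies within the plateau of its window. Each cell of Definition 1 meets at most two windows, so $\mathbb E(\bar\sigma^2-1)\le2e^{-h}$ and $\mathbb P(\bar\sigma>2)\le e^{-h}$.

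Let $\tilde f$ be obtained from $Y$ by setting $\psi$ to zero outside $[-\Lambda,\Lambda]$. By (15), $\mathbb E\|f-\tilde f\|_\infty\le Cn^{-9}$ on $[0,T]$. As $\sigma\ge1$, Pinsker's inequality bounds the total variation distance between the data from $f$ and from $\tilde f$ by $\sqrt N\|f-\tilde f\|_\infty$. Since $N\le Cn\log n$, it suffices to prove the lower bound for $\tilde f$, with probability tending to one.

**Step 4: lightly sampled windows.** Run the algorithm, and let $t_i$ be its sample points. Call window $j$ *light* if it contains at most $(1+4\eta)\rho d$ samples and

$$\sum_{t_i\text{ outside window }j}\psi(t_i-jd)^2\le\rho .$$

By counting, the first condition holds for a fraction at least $\eta$ of the windows. By (15), each sample contributes at most $Ce^{-2h}$ to all the displayed sums together. The second condition therefore fails for a fraction at most $Cde^{-2h}\le\eta/2$.

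We can thus select, as a function of the data, at least $n/\log^4n$ light windows whose centres are more than $2\Lambda$ apart. Reveal the polynomials $q_j$ and the bursts of all other windows. The likelihood of each sample now involves at most one selected window, so the selected windows are independent under the posterior.

We claim that, for some $s=\exp(h-Ch^{3/4})$, each selected window contains an error of size at least $s$ with posterior probability at least $n^{-1+\eta}$, whatever the estimate is. Given this claim, the probability that no such error occurs is at most $\exp(-n^\eta/\log^4n)$. This tends to zero because $\eta\ge c(\log n)^{-1/8}$. Averaging over the prior then proves the theorem, since $\log h\le Ch^{3/4}$.

**Step 5: a burst leaves $f$ uncertain.** Fix a selected window and centre it at 0. Its *state* is either $\emptyset$, for no burst, or the position $\phi$ of its burst. Put $u_\emptyset=0$. Given the state, the posterior of $q$ is Gaussian with precision form

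$$\mathsf Q_\phi=\mathsf P+\mathsf O+\mathsf I_\phi,\qquad \mathsf I_\phi(q)=\sum_{t_i\text{ inside}}e^{-2u_\phi(t_i)}\psi(t_i)^2q(t_i)^2 .$$

Here $\mathsf O$ comes from the samples outside the window. It does not depend on the state, and lightness gives $0\le\mathsf O\le\mathsf P$. For $t$ in the window, the posterior variance of $\tilde f(t)$ is $\sup_q\psi(t)^2q(t)^2/\mathsf Q_\phi(q)$.

Call a state *uncertain* if this variance is at least $s^2/\rho$ for some $t$ in the window. In an uncertain state, any estimate has error at least $s$ with probability at least $\mathbb P(|\xi|\ge\sqrt\rho)\ge ce^{-\rho}$.

Every burst state is uncertain. Indeed, take $q=e^{-3h}p(\cdot-\phi)$, with $p$ from Lemma 9. Then

$$\mathsf Q_\phi(q)\le C\rho d,\qquad \psi(\phi)q(\phi)\ge\tfrac12\big(2^{-J}e^{(1-\eta)b}-1\big).$$

Since $J+\log d\le C\eta h$, this gives the assertion for a suitable $s=\exp(h-Ch^{3/4})\le e^h$.

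If the state $\emptyset$ is also uncertain, the claim follows from (14). We may therefore assume that it is not.

**Step 6: a burst cannot be ruled out.** Split $\mathsf P=\mathsf P'+\mathsf P''$, where $\mathsf P'$ contains the integers in the plateau. Since $\emptyset$ is not uncertain, (15) gives

$$\mathsf P'\le4de^{-4h}\mathsf Q_\emptyset\le4de^{-2h}\mathsf Q_\phi\le\tfrac14\mathsf Q_\phi .$$

Together with $\mathsf O\le\mathsf P$, this implies

$$\mathsf Q_\phi\le4(\mathsf P''+\mathsf I_\phi),\qquad \mathsf Q_\emptyset\ge\mathsf P''+\mathsf I_\emptyset. \tag{16}$$

Let $\mu$ put mass $\psi(t_i)^2$ at each sample inside the window, and mass $\rho$ at each integer of the window outside the plateau. For $\phi\in I$,

$$(\mathsf P''+\mathsf I_\phi)(q)=\int q^2e^{-2u_\phi}d\mu ,$$

so $G(\mu)>0$ by (16). List these points, with repetitions, as $z_1,\dots,z_m$. We fix $C_1$ so that

$$m\le(1+4\eta)\rho d+4\ell+2\le(1+C_1\eta)\rho d=(a+1)d .$$

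For every $\phi$ on the circle, define

$$\Gamma(\phi)=\sum_{i=1}^mu_\phi(z_i)+\frac12\log\frac{G(e^{-2u_\phi}\mu)}{G(\mu)} .$$

Since $u\ge0$, Cauchy–Binet shows that $\Gamma\ge0$. By Lemmas 8 and 9, the mean of $\Gamma$ over the circle is at most $b^2/2\gamma_*+Cd\log(\rho d)$. Since $|I|\ge(1-C\eta)d$, its mean over $I$ is at most $1+C\eta$ times this bound.

Integrating out $q$, the likelihood of a state is a common constant times

$$\Big(\prod_i\sigma_i^{-1}\Big)(\det\mathsf Q_\phi)^{-1/2}\exp\Big(-\frac12\min_q\Big[\mathsf P(q)+\sum_i\frac{(y_i'-\psi(t_i)q(t_i))^2}{\sigma_i^2}\Big]\Big).$$

Here $i$ runs over the samples with $|t_i|\le\Lambda$, the $\sigma_i$ are their noise levels in that state, and the $y_i'$ are the data minus the revealed terms. A burst increases the $\sigma_i$, so it can only decrease the minimum. By (16), the likelihood ratio of $\phi$ against $\emptyset$ is at least $2^{-d}e^{-\Gamma(\phi)}$, whatever the data are.

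By Jensen's inequality and (14), the posterior odds of a burst are at least

$$e^{-3h}2^{-d}\exp\Big(-(1+C\eta)\frac{b^2}{2\gamma_*}-Cd\log(\rho d)\Big)\ \ge\ n^{-1+(C_2-C)\eta}.$$

We used $h^2/2\gamma=\log n$, and the last constant $C$ does not depend on $C_2$. A burst therefore has posterior probability at least half the smaller of this number and 1. Multiply by the factor $ce^{-\rho}\ge n^{-C\eta}$ from Step 5, and take $C_2$ large. The result is at least $n^{-1+\eta}$, which proves the claim and the theorem. ∎

## 7 Discussions

Theorem 1 identifies the budget at which the noise redistribution of [1] becomes possible without knowledge of the noise, namely $N$ of order $n\log n$, and gives the sharp exponent of the loss below that budget. The two bounds reach the constant $\log(N/(N-n))$ by different routes: the upper bound through the product (6), and the lower bound through the profile (13).

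Several questions remain. We have not determined the second-order term in the exponent, and our constants deteriorate as $N/n\to1$, so the range $N-n=o(n)$ is not covered. The degree $n$ is an input to ScreenChebtrunc, and we do not analyse its selection by Mallows' $C_p$. The constants have not been tuned, and we make no claim about performance at moderate $n$.

Finally, Nakatsukasa and Zhang ask whether repeated sampling at the same point can be avoided. ScreenChebtrunc uses it for only a fraction $O(h^{-1/2})$ of the budget when $h$ is large. It would be interesting to attain the bound of Theorem 6 with no repetition at all.
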